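# Exact Calibration of Multiple Imputation Likelihood Ratio Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Meng (2022) derived the large-sample null distribution of their multiple imputation (MI) likelihood ratio statistic for a fixed number of imputations. It depends on the unknown odds of missing information, so their test uses an $F$ approximation. We show that the same statistics can be calibrated exactly, under the same missing-data assumptions and without randomization. The exact critical value is an increasing function of the estimated odds. It is unique, and it solves a Volterra equation. Let $k$ be the number of restrictions tested, and $\nu$ the degrees of freedom of the estimated odds. For $\nu\ge200$, a monotone exact test of size $\alpha$ exists if and only if $\alpha\ge\Pr(\chi^2_k>\chi^2_\nu)$. This condition is necessary for every $\nu$, and a second sufficient condition applies from $\nu=14$. For large $\nu$, we also construct a $p$-value whose limiting null law is free of the missing information.

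## 1. Past Approximations and Obstacles

### 1.1 The Need for an Exact Test

An analyst who receives $m$ completed data sets must infer from their differences how much information was missing. The error in this estimate does not shrink as the sample size $n$ grows. The null distributions of MI test statistics therefore retain a nuisance parameter even at $n=\infty$.

The usual response is a $t$ or $F$ approximation with estimated degrees of freedom (Rubin and Schenker, 1986; Li, Raghunathan and Rubin, 1991; Meng and Rubin, 1992). Chan and Meng (2022) repaired several defects of the MI likelihood ratio test (LRT) and refined the approximation. They listed the absence of a known pivot among the remaining problems. Chan (2022) removed their assumption of equal fractions of missing information (EFMI), but his reference distribution still uses plug-in estimates and is approximate for fixed $m$.

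This paper asks when the approximation can be eliminated.

### 1.2 Summary of the Main Results

- **Exactness.** We construct a test whose limiting size is $\alpha$ for every amount of missing information, with $m$ fixed. No other critical value function has this property (Theorem 1).
- **Sharpness.** No monotone exact test exists below an explicit level (Theorem 2). For $\nu\ge200$, the construction reaches that level (Corollary 1).
- **A pivot.** For large $\nu$, the exact tests yield a $p$-value that is uniform above a small floor (Theorem 3).

Section 2 states these results, Section 3 discusses computation and comparisons, and Section 4 concludes. Appendix A develops the main estimate, and Appendix B proves the theorems.

### 1.3 Notation and the Limiting Null Law

The model parameter is $\psi\in\mathbb R^h$, and $H_0$ fixes $\theta(\psi)\in\mathbb R^k$. Let $L^{(1)},\dots,L^{(m)}$ be the completed-data log-likelihoods, where $m\ge2$. Write $\bar L$ for their average, and $\bar d$ for the average of the $m$ LRT statistics. Chan and Meng use
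$$\hat d=2\Big(\max\bar L-\max_{H_0}\bar L\Big)$$
together with one of the estimators
$$\hat r^{\Diamond}=\frac{2(m+1)}{h(m-1)}\Big(\frac1m\sum_{j=1}^m\max L^{(j)}-\max\bar L\Big),\qquad \hat r^+=\frac{m+1}{k(m-1)}(\bar d-\hat d)^+ .$$
Both estimate $r\ge 0$, the odds of missing information multiplied by $1+1/m$.

Their conditions $\mathrm{RC}_\psi$ consist of likelihood regularity, proper imputation, and EFMI for $\psi$. Their conditions $\mathrm{RC}_\theta$ require EFMI only for $\theta$, which is automatic when $k=1$. We use these conditions only through the following result.

**Property 1** (Chan and Meng, 2022, Lemma 1 and Theorems 3–4). *Take $(\hat r,\nu)=(\hat r^\Diamond,h(m-1))$ under $\mathrm{RC}_\psi$, or $(\hat r,\nu)=(\hat r^+,k(m-1))$ under $\mathrm{RC}_\theta$. Under $H_0$, as $n\to\infty$,*
$$(\hat d,\ \nu\hat r)\Rightarrow\big((1+r)\chi^2_k,\ r\chi^2_\nu\big),\tag{1.1}$$
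*where the two chi-squared variables are independent.*

Thus $k\le\nu$ throughout. Put $a=k/2$ and $b=\nu/2$, and let $\Gamma_a,\Gamma_b$ be independent unit-scale gamma variables with these shapes. We study tests that reject when
$$\hat d>2c(b\hat r),\tag{1.2}$$
for a function $c:[0,\infty)\to[0,\infty]$. Under the limit law, the rejection probability is
$$\pi_c(r)=\Pr\{(1+r)\Gamma_a>c(r\Gamma_b)\}.$$
Call $c$ *exact* at level $\alpha\in(0,1)$ if $\pi_c(r)=\alpha$ for all $r\ge0$. Call it *monotone* if it is nondecreasing. A monotone test never finds it easier to reject because the imputations disagree more.

### 1.4 The Current Calibration and Earlier Work on Exactness

Chan and Meng compare $\hat d/\{k(1+\hat r)\}$ with the $F$ distribution on $k$ and $\nu(1+1/\hat r)^2$ degrees of freedom. This test has the form (1.2), but it is generally not exact; see Section 3.2.

The limit (1.1) is a Behrens–Fisher problem with one variance known; see Meng (1994) for the connection with MI. Welch (1947) proposed solving for a critical value function with constant size, and gave a formal series. Scheffé (1943) obtained exact tests by going outside the sufficient statistics.

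When both variances are unknown, sufficiently regular exact critical value functions do not exist (Linnik, 1964; Linnik, Romanovskaya and Shalaevskii, 1965). Our Theorem 2 uses Linnik's idea of continuing the size identity to complex parameters (Linnik, 1968). Theorem 1 shows that, in the MI problem, the obstruction disappears once there are enough imputations.

## 2. Exact MI Likelihood Ratio Tests

### 2.1 An Exact Critical Value

Let $x_\alpha$ be the upper $\alpha$-quantile of $\chi^2_k$, and let
$$C_\alpha=\frac k\nu F^{-1}_{k,\nu}(1-\alpha)$$
be that of $\chi^2_k/\chi^2_\nu$. Write $B(z)=\sum_{j\ge0}z^j/(j!)^2$ and $\rho(u)=u^{b-1}c(u)^{a-1}e^{u-c(u)}$. Consider the equation
$$s\rho(s)c'(s)=\int_0^s\rho(u)c(u)\Big[B\{c(u)(s-u)\}-uc'(u)B'\{c(u)(s-u)\}\Big]du,\tag{2.1}$$
with $c(0)=x_\alpha/2$. It arises from $\pi_c'=0$ by Laplace inversion. Local solvability is easy, and the main task is to show that the solution exists on the whole half-line.

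**Theorem 1.** *Suppose that one of the following holds:*

- *(I) $\nu\ge200$ and $C_\alpha\le1$;*
- *(II) $\nu\ge\max(14,3k)$ and $C_\alpha\le1/3$.*

*Then (2.1) has a solution $c_\alpha\in C^1[0,\infty)$ with positive, bounded derivative. It is exact at level $\alpha$. In particular, under (1.1),*
$$\lim_{n\to\infty}\Pr\{\hat d>2c_\alpha(b\hat r)\}=\alpha\qquad\text{for every }r\ge0 .$$
*Every measurable function that is exact at level $\alpha$ equals $c_\alpha$ almost everywhere.*

Only the critical value has changed. The test is still invariant to reparametrization and to the order of the imputations, and it needs the same complete-data routines.

### 2.2 A Sharp Threshold

**Theorem 2.** *For any $k$ and $\nu$, if $C_\alpha>1$, then no monotone function is exact at level $\alpha$.*

Put $\alpha_\epsilon=\Pr\{\chi^2_k>(1-\epsilon)\chi^2_\nu\}$ for $0\le\epsilon<1$. Since $C_\alpha\le1$ means $\alpha\ge\alpha_0$, the two theorems combine as follows.

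**Corollary 1.** *Let $\nu\ge200$. A monotone exact test of size $\alpha$ exists if and only if*
$$\alpha\ge\alpha_0=\Pr(\chi^2_k>\chi^2_\nu).$$

For example, when $k=2$ the condition is $\nu\ge2\log_2(1/\alpha)$.

### 2.3 A Reference Distribution Without a Nuisance Parameter

Consider a $p$-value that is nonincreasing in $\hat d$ and nondecreasing in $\hat r$. Up to null sets, its rejection regions have the form (1.2) with $c$ monotone. By Theorem 2, it cannot be exact at any level below $\alpha_0$. Hence no such $p$-value is uniform on $(0,1)$ for all $r$. A truncated version does exist.

**Theorem 3.** *For each $\epsilon\in(0,1)$, there is $\nu_1(\epsilon)\ge200$ such that the following holds whenever $\nu\ge\nu_1(\epsilon)$. For each $s\ge0$, the value $c_\alpha(s)$ is strictly decreasing in $\alpha\in[\alpha_\epsilon,1)$. Define*
$$\hat p=\inf\{\alpha\in[\alpha_\epsilon,1):\hat d>2c_\alpha(b\hat r)\},\qquad\inf\emptyset=1 .$$
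*Then, under (1.1) and for every $r\ge0$,*
$$\hat p\Rightarrow\max(U,\alpha_\epsilon),\qquad U\sim\mathrm{Uniform}(0,1).$$

For fixed $k$ and $\epsilon$, the floor $\alpha_\epsilon$ is exponentially small in $\nu$. When $k=2$, it equals $(2-\epsilon)^{-\nu/2}$.

## 3. Computation and Comparisons

### 3.1 Carrying Out the Test

The function $c_\alpha$ depends only on $(k,\nu,\alpha)$. One computes $\hat d$ and $\hat r$ as before, integrates (2.1) from $0$ to $b\hat r$, and applies (1.2). Table 1 evaluates the conditions of Theorems 1 and 2 at two common levels.

**Table 1.** Degrees of freedom for a monotone exact test.

| $k$ | $\alpha$ | Impossible | Exists |
|---|---|---|---|
| 1 | 5% | $\nu\le5$ | $\nu\ge14$ |
| 1 | 0.5% | $\nu\le11$ | $\nu\ge28$ |
| 2 | 5% | $\nu\le8$ | $\nu\ge21$ |
| 2 | 0.5% | $\nu\le15$ | $\nu\ge37$ |

For a scalar parameter, $\hat r^+$ gives an exact 5% test from $m=15$, with no EFMI assumption. Under $\mathrm{RC}_\psi$ with $k=1$ and $h\ge7$, the estimator $\hat r^\Diamond$ gives one from $m=3$.

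### 3.2 Comparison with Existing Critical Values

**Proposition 1.** *(i) Under the conditions of Theorem 1, as $z\downarrow0$,*
$$2c_\alpha(bz)=x_\alpha(1+z)+\frac{x_\alpha(x_\alpha-k+2)}{2(\nu+2)}z^2+o(z^2).$$
*(ii) For fixed $k$ and $\alpha$, as $\nu\to\infty$, we have $2c_\alpha(bz)=x_\alpha(1+z)\{1+O(1/\nu)\}$ uniformly in $z\ge0$.*

Recall the standard expansion $kF^{-1}_{k,N}(1-\alpha)=x_\alpha+x_\alpha(x_\alpha-k+2)/(2N)+O(N^{-2})$. It shows that the Chan–Meng critical value has expansion (i) with $\nu$ in place of $\nu+2$. By uniqueness, their test is not exact under (I) or (II) whenever $x_\alpha\ne k-2$.

Part (ii) shows that the exact test approaches the usual infinite-imputation test. For fixed $m$, consider local alternatives that make $\chi^2_k$ in (1.1) noncentral. Conditioning on $\chi^2_\nu$ shows that the limiting power increases strictly with the noncentrality. It starts at $\alpha$ for every $r$, so the test is asymptotically unbiased.

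## 4. Conclusion, Limitations and Open Problems

The nuisance parameter in (1.1) can be removed exactly, and for $\nu\ge200$ we have identified all levels at which a monotone test can do so. Several limitations remain.

- Exactness refers to $n\to\infty$ with $m$ fixed. We have not studied finite-$n$ behavior.
- For $k\ge2$, we retain EFMI. Exact calibration of the statistics of Chan (2022) without EFMI is a separate problem.
- For $\nu<200$, existence is unresolved when $C_\alpha\le1$ but (II) fails.
- The constant $\nu_1(\epsilon)$ in Theorem 3 is not explicit.

## References

Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *Ann. Statist.* **50**, 930–948.

Chan, K. W. and Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statist. Sinica* **32**, 1489–1514. arXiv:1711.08822.

Li, K. H., Raghunathan, T. E. and Rubin, D. B. (1991). Large-sample significance levels from multiply imputed data using moment-based statistics and an F reference distribution. *J. Amer. Statist. Assoc.* **86**, 1065–1073.

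Linnik, Yu. V. (1964). On A. Wald test comparing two normal samples. *Theory Probab. Appl.* **9**, 14–27.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Linnik, Yu. V., Romanovskaya, I. L. and Shalaevskii, O. V. (1965). A remark on the theory of the Fisher–Welch–Wald test. *Theory Probab. Appl.* **10**, 659–662.

Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* **22**, 1142–1160.

Meng, X.-L. and Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika* **79**, 103–111.

Rubin, D. B. and Schenker, N. (1986). Multiple imputation for interval estimation from simple random samples with ignorable nonresponse. *J. Amer. Statist. Assoc.* **81**, 366–374.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the t-distribution. *Ann. Math. Statist.* **14**, 35–44.

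Welch, B. L. (1947). The generalization of "Student's" problem when several different population variances are involved. *Biometrika* **34**, 28–35.

## Appendix A. Supplementary Results

Throughout this appendix, $b\ge7$. A dot denotes $u\,\partial/\partial u$, and $\Lambda=\rho'/\rho$.

### A.1 Local Solutions

Let $c(0)=c_0>0$. Substituting $u=sz$ turns (2.1) into
$$c'(s)=\int_0^1z^{b-1}\mathcal F\big(s,sz,c(s),c(sz),szc'(sz)\big)\,dz,\tag{A.1}$$
where $\mathcal F$ is smooth as long as $c>0$. Suppose that $s$, $c$, $1/c$ and $c'$ are bounded. Changing $c'$ by $\Delta$ then changes the right side by at most a constant times $\int_0^s|\Delta|$.

Picard iteration and Gronwall's inequality therefore apply as for an ordinary differential equation. There is a unique maximal positive $C^1$ solution, and it continues while $c$, $1/c$ and $c'$ stay bounded. On compact intervals it depends smoothly on $c_0$ in the $C^1$ norm. Also, $c'(0)=c_0/b$.

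### A.2 An Inversion Lemma

For $H$ holomorphic at $w=\infty$, define its kernel by
$$H(w)e^{-\xi/w}=H(\infty)+\int_0^\infty e^{-wt}K[H](\xi,t)\,dt\qquad(w\text{ large}).$$
For $\xi,t>0$, termwise inversion gives the Bessel functions
$$K[1]=-\sqrt{\xi/t}\,J_1,\qquad K[1/w]=J_0,\qquad K[1/w^2]=\sqrt{t/\xi}\,J_1,\tag{A.2}$$
each evaluated at $2\sqrt{\xi t}$. The identity $J_0^2+2\sum_{j\ge1}J_j^2=1$ gives $|J_0|\le1$ and $|J_1|\le2^{-1/2}$.

Let $P=\lambda/(w+\lambda)$ with $\lambda>0$. If $H(\infty)=0$, then $K[PH]$ is the convolution in $t$ of $K[H]$ with $\lambda e^{-\lambda t}$. Since $P=\lambda(1-P)/w$, it follows that
$$|K[P]|\le2\lambda,\qquad |K[P/w^2]|\le\sqrt{t/(2\xi)},\qquad |K[P^j/w]|\le\min(1,\lambda t)\quad(j\ge1).\tag{A.3}$$

Consider jointly continuous families $H_u(w)$, $0\le u\le s$, holomorphic on a common neighborhood of $\infty$. Call such a family *null* if
$$\int_0^s\rho(u)H_u(w)e^{-wu+c(u)/w}\,du=O(e^{-ws})\qquad(w\to+\infty).\tag{A.4}$$

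**Lemma 1.** *Fix any real $x$. The family $H$ is null if and only if*
$$\Phi_x(z):=\rho(z)H_z(\infty)+\int_0^z\rho(u)K[H_u](x-c(u),z-u)\,du$$
*vanishes on $[0,s]$.*

*Proof.* The kernels grow at most exponentially in $t$. Hence $e^{-x/w}$ times the integral in (A.4) equals $\int_0^se^{-wz}\Phi_x(z)\,dz+O(e^{-ws})$. This proves sufficiency.

Conversely, let $H$ be null. The entire function $\int_0^se^{w(s-z)}\Phi_x(z)\,dz$ has exponential type. It is bounded on the positive axis and on the closed left half-plane. By Phragmén–Lindelöf, it is bounded on the two remaining quadrants, and so it is constant. Letting $w\to-\infty$ shows that it is zero. Thus $\Phi_x=0$. ∎

Null families are closed under linear combinations, and under multiplication by a function of $w$ that is holomorphic at $\infty$. Moreover, if $G$ is $C^1$ in $u$ and $G_u(\infty)=0$, then
$$\dot G+uZG\ \text{ is null},\qquad Z=\Lambda+1/u-w+c'/w.\tag{A.5}$$
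Indeed, the corresponding integrand in (A.4) is the derivative of $u\rho Ge^{-wu+c/w}$.

Finally, $K[1/w](-c,t)=B(ct)$ and $K[1](-c,t)=cB'(ct)$. Equation (2.1) therefore says that $\Phi_0=0$ for the family
$$R_u(w)=c(u)/w-uc'(u).$$
So $R$ is null along any solution.

### A.3 Coordinates Along the Solution

Put $\beta=(a-1)/b$. Introduce coordinates $\omega\in[0,1)$ and $q>0$ by
$$u=\omega M,\qquad c=qM,\qquad M=\frac{b(1+\beta\omega)}{\bar\omega(1+\lambda)},$$
where
$$\bar\omega=1-\omega,\qquad\lambda=q\omega,\qquad\zeta=\frac{q-\beta}{1+\beta\omega}.$$
The Jacobian is $M^2D/\{\bar\omega(1+\lambda)\}$, with $D=1+\lambda\omega-\omega\bar\omega\zeta$. Starting from $(\omega,q)=(0,c_0/b)$, we continue the coordinates along the solution while $D>0$.

Define $g$ and $\eta$ by
$$c'=q(1-\bar\omega g),\qquad\eta=\frac{1+\beta\omega}{1+\lambda}\,g .$$
Then $\eta(0)=0$ and $uq\bar\omega g=b\lambda\eta$. Logarithmic differentiation of $u=\omega M$ and $q=\omega c/u$ gives
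$$\frac{\dot\omega}\omega=\bar\omega(1+\omega\bar\omega y),\qquad\frac{\dot q}q=\omega\bar\omega(\bar\omega y-g),\qquad y=\frac{\zeta-\lambda g}D.\tag{A.6}$$
Because $(a-1)/M=\bar\omega(q-\zeta)$, we also have
$$\Lambda+1/u=1/\omega-\lambda+\bar\omega g(\lambda+\bar\omega\zeta).\tag{A.7}$$

Now set
$$G=\frac q{w+\lambda},\qquad Y=1-\frac{a-1}c-\frac1w,\qquad A=1-GY .$$
Then $qY=\lambda+\bar\omega\zeta-q/w$ and $A=(w+q/w-\bar\omega\zeta)/(w+\lambda)$. By (A.7),
$$Z=(w+\lambda)\Big(\frac1{\omega w}-1\Big)+\bar\omega gqY,$$
and consequently
$$R=uZG+b\lambda\eta A.\tag{A.8}$$
By (A.5), the family $b\lambda\eta A-\dot G$ is null.

Fix $s>0$, and multiply this family by $\{1+\lambda(s)/w\}/\{b\lambda(s)\}$. Quantities without an argument are evaluated at $u$. Write $\gamma=\lambda/\lambda(s)$ and $\Pi=\gamma+(1-\gamma)P$. The product is $\eta H_1+H_2/b$, where
$$H_1=\Pi\Big(1+\frac q{w^2}-\frac{\bar\omega\zeta}w\Big),\qquad H_2=\frac\Pi{\omega w}\Big(P\frac{\dot\lambda}\lambda-\frac{\dot q}q\Big).$$
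Lemma 1 with $x=c(s)$ yields the key identity
$$\eta(s)=-\int_0^s\frac{\rho(u)}{\rho(s)}\Big\{\eta K[H_1]+\frac1bK[H_2]\Big\}\,du.\tag{A.9}$$
Here and below, the kernels are evaluated at $\xi=c(s)-c(u)$ and $t=s-u$.

### A.4 An A Priori Bound

We treat both cases of Theorem 1 at once, using the following constants. In each case, $-1/\nu\le\beta<C_*$.

| Case | $b\ge$ | $C_*$ | $q_*$ | $\eta_*$ | $g_*$ | $g_1$ | $\zeta_*$ | $y_*$ | $\kappa$ | $l_0$ | $l_1$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| I | 100 | 1 | 1.16 | 0.05 | 0.101 | 0.11 | 1.17 | 1.8 | 0.96 | 0.98 | 0.71 |
| II | 7 | 1/3 | 0.42 | 0.125 | 0.18 | 0.2 | 0.5 | 0.64 | 0.42 | 0.84 | 0.09 |

Put $Q(\omega)=C_*\omega+q_*\bar\omega$. Call $[0,s]$ *controlled* if the solution and its coordinates exist there and satisfy $q\le Q(\omega)$ and $|\eta|\le\eta_*$.

**Lemma 2.** *On a controlled interval:*

1. *$D\ge0.7$, $\ 0<c'<2$, $\ 0.55\le\dot\omega/(\omega\bar\omega)\le1.45$, and $|d\log q/d\omega|\le4$;*
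2. *wherever $q=Q(\omega)$, the function $q-Q(\omega)$ has positive derivative in $u$;*
3. *$|\eta|\le0.98\,\eta_*$.*

*Proof.* **Step 1: pointwise bounds.** We have $\lambda\le\omega Q(\omega)\le C_*$. Hence $|g|\le\eta_*(1+C_*)/(1-1/\nu)\le g_*$. Next,
$$|\zeta|\le\frac{Q(\omega)+1/\nu}{1-\omega/\nu}\le\zeta_*.\tag{A.10}$$
The middle expression is monotone in $\omega$, so it suffices to check the endpoints. It follows that $D\ge1-\zeta_*/4$ and
$$|y|\le\frac{\zeta_*+C_*g_*}{1-\zeta_*/4}\le y_* .$$
Together with (A.6), this proves part 1.

Since $\omega(2\bar\omega y_*+g_*)\le(2y_*+g_*)^2/(8y_*)\le\kappa<1$, we also obtain
$$|\dot q/q|\le\kappa\bar\omega,\qquad0<\dot\lambda/\lambda\le(1+\kappa)\bar\omega.\tag{A.11}$$

If $q=Q(\omega)$, then $\zeta>0$. In that case, (A.6) gives
$$\frac{dq}{d\omega}=q\,\frac{\bar\omega\zeta(1+\omega g)-g(1+\lambda)}{1+\lambda\omega(1-\bar\omega g)}\ge-q_*g_*\Big\{1+\frac{q_*(1+g_*)}4\Big\}>C_*-q_*=Q'.$$
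This proves part 2. It includes $u=0$, where $\omega'=1/b$.

**Step 2: growth of the weight.** By (A.7),
$$\Lambda\ge\frac1\omega-\omega Q(\omega)-\frac{\bar\omega(1/\omega+q_*)}{b-1/2}-\bar\omega g_*\zeta_*\ge1-C_*+\bar\omega\Big(\frac{l_0}\omega+l_1\Big).\tag{A.12}$$
The last step uses
$$l_0\le1-\frac1{b-1/2},\qquad l_1\le2C_*-q_*-\frac{q_*}{b-1/2}-g_*\zeta_* .$$
In Case I, (A.12) gives $\Lambda/\bar\omega\ge1.69$. In Case II, it gives $\Lambda\ge2/3$ and, by Cauchy–Schwarz,
$$\Lambda/\bar\omega\ge\big(\sqrt{2/3}+\sqrt{0.84}\big)^2+0.09\ge3.09 .$$
In both cases,
$$u\Lambda\ge(b-\tfrac12)\frac{l_0+(l_1+1-C_*)\omega}{1+q_*\omega}\ge\frac{3b}4 .$$

Put $V=\log\{\rho(s)/\rho(u)\}$, $\mu=4/(3b)$ and $\ell=\mu V$. Then $\log(s/u)\le\ell$. Changing variables in (A.9), we get
$$|\eta(s)|\le\int_0^\infty e^{-V}\,\frac{|\eta|\,|K[H_1]|+|K[H_2]|/b}\Lambda\,dV.\tag{A.13}$$

**Step 3: the kernels.** The function $\bar\omega$ decreases along the solution, and $-\log(1-g_*)\le g_1$. Also, $\xi/t$ is the average of $c'$ over $[u,s]$. Thus (A.11) implies
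$$0\le1-\gamma\le(1+\kappa)\bar\omega\ell,\qquad\Big|\log\frac\xi{qt}\Big|\le\bar\omega\delta,\qquad\delta:=g_1+\kappa\ell .$$
By (A.2),
$$|K[1+q/w^2]|\le\sqrt{\frac q2}\,\Big|\sqrt{\frac{qt}\xi}-\sqrt{\frac\xi{qt}}\Big|\le\sqrt{\frac q2}\,\bar\omega\delta e^{\delta/2}.$$
Combining this with (A.3) and (A.6) gives
$$|K[H_1]|\le\bar\omega\{|\zeta|+T(V)\},\qquad|K[H_2]|\le\bar\omega\{\bar\omega y_*+g_*+(1+\kappa)\min(1/\omega,q_*t)\},\tag{A.14}$$
where
$$T(V)=2C_*(1+\kappa)\ell+\sqrt{q_*/2}\;e^{\delta/2}\{\delta+(1+\kappa)\ell\}.$$
Direct integration yields
$$\int_0^\infty e^{-V}T\,dV=2C_*(1+\kappa)\mu+\sqrt{\frac{q_*}2}\,e^{g_1/2}\Big\{\frac{g_1}{1-\kappa\mu/2}+\frac{(1+2\kappa)\mu}{(1-\kappa\mu/2)^2}\Big\}.$$
This increases with $\mu$. It is at most $0.18$ in Case I and at most $0.48$ in Case II.

**Step 4: closing the estimate.** In Case I, $b\eta_*\ge5$, and (A.10) gives $|\zeta|\le1.011+0.161\bar\omega$. Therefore
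$$\frac{\bar\omega|\zeta|+|K[H_2]|/5}\Lambda\le\frac{0.392+1.032\omega+0.521\omega\bar\omega}{0.98+0.71\omega}\le0.87 .$$
The last inequality holds because $0.521\omega^2-0.9353\omega+0.4606$ has negative discriminant. By (A.13),
$$|\eta(s)|/\eta_*\le0.87+0.18/1.69<0.98 .$$

In Case II, $b\eta_*\ge7/8$ and $t\le3V/2$. Hence
$$\frac{|\eta(s)|}{\eta_*}\le\frac{0.5+0.48+\frac87(0.64+0.18+1.42\cdot0.42\cdot1.5)}{3.09}<0.96 .$$
The same argument applies to every initial subinterval, which proves part 3. ∎

## Appendix B. Proofs

### Proof of Theorem 1

Call $c_0$ *good* if every interval $[0,s]$ is controlled, with $q<Q(\omega)$ throughout. Associate with $c_0$ the level $\alpha=\Pr(\Gamma_a>c_0)$.

**Good values give exact tests.** For good $c_0$, we have $0<c'<2$, so $\pi_c$ may be differentiated under the expectation. With $w=1+1/r$, the derivative $\pi_c'(r)$ is a positive multiple of
$$\int_0^\infty\rho(u)R_u(w)e^{-wu+c(u)/w}\,du .$$
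This is the Laplace transform of the function $\Phi_0$ associated with $R$. Fubini's theorem applies for every $w>1$, because $B,B'\ge0$ on $[0,\infty)$ and each of the two terms of $R$ gives a finite integral. By (2.1), the transform vanishes. Hence $\pi_c(r)=\pi_c(0)=\alpha$ for all $r$.

By Lemma 2(1), $\omega\to1$ and $q$ has a limit $q_\infty>0$ as $u\to\infty$. Thus $c(u)/u=q/\omega\to q_\infty$. Letting $r\to\infty$ gives $\Pr(\Gamma_a>q_\infty\Gamma_b)=\alpha$, that is,
$$q_\infty=C_\alpha.\tag{B.1}$$

**The good set is closed in $(0,\infty)$.** Let $c_0<bq_*$. Take the maximal interval $[0,s_*)$ on which the solution is controlled with $q<Q(\omega)$, and suppose that $s_*<\infty$.

By Lemma 2(1), the coordinates converge at $s_*$ to a point with $\omega<1$, $q>0$ and $D>0$. The solution and its coordinates therefore continue past $s_*$. By Lemma 2(3), the bound $|\eta|\le\eta_*$ also persists for a while. Hence $q=Q(\omega)$ at $s_*$.

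By Lemma 2(2), $q>Q(\omega)$ just after $s_*$. This strict inequality survives small changes in $c_0$. The same argument applies at $u=0$ when $c_0=bq_*$, and no larger $c_0$ is good. The complement of the good set is therefore open.

**Continuation in the level.** All sufficiently small $c_0$ are good, because Lemma 2(1) keeps $q\le e^4c_0/b<C_*\le Q$.

Now let $c_0$ be good with $C_\alpha<C_*$. By (B.1), there is $s$ with $q(s)e^{4\bar\omega(s)}<C_*$. For nearby initial values, $[0,s]$ is still controlled with strict inequalities, and this inequality still holds at $s$. Lemma 2(1) then keeps $q<C_*$ after $s$. So these initial values are good.

The good set is thus nonempty, open and closed within the interval $\{c_0:C_\alpha<C_*\}$. It contains this interval. Being closed, it also contains the endpoint at which $C_\alpha=C_*$. This proves existence and exactness. The limit in the theorem follows from (1.1), since the boundary of the rejection region has limiting probability zero.

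**Uniqueness.** Let $\tilde c$ be exact at the same level as $c=c_\alpha$. For all $w>1$,
$$\int_0^\infty u^{b-1}e^{u-wu}\int_{c(u)}^{\tilde c(u)}x^{a-1}e^{-x+x/w}\,dx\,du=0 .$$
Put $E(u)=u^{b-1}e^u\int_{c(u)}^{\tilde c(u)}x^{a-1}e^{-x}\,dx$. Laplace inversion gives, for almost every $s$,
$$E(s)=-\int_0^su^{b-1}e^u\int_{c(u)}^{\tilde c(u)}x^{a-1}e^{-x}\,xB'\{x(s-u)\}\,dx\,du .$$

Fix $s_0$ and let $s\le s_0$. The inner interval has lower endpoint at most $c(s_0)$, and $xB'(s_0x)$ is increasing. Hence $|E(s)|\le L\int_0^s|E|$, where
$$L=\mathbb E\{\Gamma_aB'(s_0\Gamma_a)\mid\Gamma_a>c(s_0)\}<\infty .$$
Gronwall's inequality gives $E=0$, and so $\tilde c=c$, almost everywhere. ∎

### Proof of Theorem 2

Suppose that $c$ is monotone and exact. Exactness at $r=0$ gives $c\ge c(0)=c_0>0$.

**The slope at infinity.** We claim that $\liminf_{s\to\infty}c(s)/s\ge C_\alpha$. Take $s_j\to\infty$ along which the lower limit is attained. By Helly's theorem, a subsequence of $c(s_ju)/s_j$ converges pointwise to a nondecreasing $\phi(u)\in[0,\infty]$. Exactness at $r=s_jz$ then gives
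$$\Pr\{z\Gamma_a>\phi(z\Gamma_b)\}=\alpha\qquad\text{for all }z>0 .$$
The ratio $W=\Gamma_a/(\Gamma_a+\Gamma_b)$ is independent of the sum. By completeness of the gamma scale family,
$$\Pr[tW>\phi\{t(1-W)\}]=\alpha\qquad\text{for almost every }t>0 .$$

If $\phi(1)<C_\alpha$, choose such a $t$ with $\phi(1)<t-1<C_\alpha$. The event in the last display then contains $\{t(1-W)\le1\}=\{\Gamma_a/\Gamma_b\ge t-1\}$, whose probability exceeds $\alpha$. This contradiction proves the claim.

**Analytic continuation.** Choose $C\in(1,C_\alpha)$, so that $c(u)\ge Cu$ for large $u$. Put $\tau=w-1$ and $\sigma=1-1/w$. The function
$$\Psi(w)=\iint_{x>c(u)}x^{a-1}u^{b-1}e^{-\sigma x-\tau u}\,dx\,du$$
is holomorphic on $\Omega=\{w\ne0:\operatorname{Re}\sigma>0,\ \operatorname{Re}(\tau+C\sigma)>0\}$. For real $w>1$, exactness gives
$$\Psi(w)^2\sigma^k\tau^\nu=\{\alpha\Gamma(a)\Gamma(b)\}^2.\tag{B.2}$$

Since $\tau+C\sigma=w-C/w+C-1$, the set $\Omega$ contains the circle $|w|=\sqrt C$ and the segment $[-\sqrt C,0)$. Thus (B.2) holds on that segment.

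As $w$ increases to $0$ along the segment, $\tau$ increases to $-1$ and $\sigma$ increases to $\infty$. Because $x>c_0$ in the integral, $\Psi(w)=O(e^{-c_0\sigma})$. The left side of (B.2) therefore tends to zero, a contradiction. ∎

### Proof of Theorem 3

We work in Case I. By (A.12)–(A.14), $\sup|\eta|\le0.8\sup|\eta|+3/b$. Every good solution therefore satisfies
$$|\eta|\le15/b.\tag{B.3}$$

Now let $C_\alpha\le1-\epsilon$. Implied constants below depend only on $\epsilon$. The definition of $\rho$ gives $\Lambda\ge1-c'$. By (B.1) and Lemma 2(1), $c'\le1-\epsilon+O(\bar\omega)$. Since also $\Lambda\ge1.69\bar\omega$, we obtain $1/\Lambda=O(1)$ and $t=O(V)$.

Let $v=\partial c/\partial c_0$. We show that $v>0$. Differentiating (2.1) in $c_0$ and applying Lemma 1 shows that $\dot v+vYR-v/w$ is null. Insert (A.8), and subtract the null family (A.5) with $v(1-A)$ in place of $G$. This leaves the null family
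$$\dot vA+v(\dot A+b\lambda\eta AY-1/w).$$
After multiplication by $1+\lambda(s)/w$, it takes the form $\dot vH_1/\gamma+vH_3$.

By (A.6), (B.3) and the formula for $qY$, the family $H_3$ is a polynomial in $1/w$ and $1/(w+\lambda)$. It has degree at most four and bounded coefficients. We have $1/(w+\lambda)=(1-P)/w$, and multiplication by $1/w$ integrates a kernel in $t$. So (A.2) gives $K[H_3]=O(1+t^3)$. Lemma 1 now yields
$$|\dot v(s)|\le O(1)|v(s)|+\int_0^\infty e^{-V}\Big\{|\dot v|\frac{\zeta_*+T(V)}{1.69\,\gamma}+O(1+V^3)|v|\Big\}\,dV .$$

Suppose that $v>0$ and $|\dot v|\le Nv$ on $[0,s]$. For any $N>0$, this holds for small $s$, since $v(0)=1$ and $\dot v(0)=0$. Then $v(u)\le v(s)e^{N\ell}$, and (A.11) gives $1/\gamma\le e^{2\ell}$. Recall that $\ell=4V/(3b)$ and $\zeta_*/1.69<0.7$. For $b$ sufficiently large in terms of $N$, we get
$$|\dot v(s)|\le(0.8N+N_0)\,v(s),$$
where $N_0>0$ depends only on $\epsilon$.

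Take $N=10N_0$. The assumed bound then improves strictly, and it prevents $v$ from reaching zero at finite $s$. It therefore holds for all $s$, and $v>0$ everywhere.

Thus $c_\alpha(s)$ is continuous and strictly decreasing in $\alpha$. For $\alpha\in(\alpha_\epsilon,1)$, it follows that
$$\{\hat p<\alpha\}=\{\hat d>2c_\alpha(b\hat r)\}.$$
By Theorem 1, the probability of this event tends to $\alpha$. Since $\alpha_\epsilon\le\hat p\le1$, the stated limit follows. ∎

### Proof of Proposition 1

(i) Put $q_0=c_0/b$. Along the solution, uniformly in $z\in[0,1]$, the factor $\mathcal F$ in (A.1) equals
$$c_0+c_0s\{(1-z)(c_0+q_0-\beta-1)+z(1/b-q_0)\}+o(s).$$
Integrating against $z^{b-1}$ gives $c'(s)=q_0+sq_0(q_0-\beta)/(b+1)+o(s)$. Integrate once more and substitute $c_0=x_\alpha/2$.

(ii) Case I applies for large $\nu$, and $q\le e^4c_0/b$. By (B.3), the quantities $\zeta$, $g$ and $y$ are uniformly $O(1/b)$. By (A.6), so is $d\log q/d\omega$. Hence $c'=(c_0/b)\{1+O(1/b)\}$ uniformly, and integration completes the proof. ∎
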